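# From Direct to Indirect Membership Privacy: Optimal Exponents for Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential training privacy (DTP) is the largest change, over all queries, that removing one record causes in a classifier's log-probabilities. Its pointwise version (PDTP) considers only the record's own features and takes one retraining to measure. Long, Bindschaedler and Gunter bounded DTP in terms of PDTP under an assumption called training stability. They left its status open for logistic regression, support vector machines and neural networks.

We remove this assumption for regularized kernel classifiers and determine the optimal exponent in the resulting bound. For a Matérn kernel of smoothness $\nu$ and regularization parameter $\lambda$, a record with PDTP at most $\epsilon$ has DTP $O(\epsilon^\theta\lambda^{\theta-1})$. Here $\theta=1$ for $\nu\le 1/2$, $\theta=1/(2\nu)$ for $1/2<\nu<1$, and $\theta=1/2$ for $\nu\ge1$. The bound holds for every training set and for losses that couple the classes. Its constant depends only on $\nu$ and the number of classes. We prove matching lower bounds, apart from a logarithmic factor at $\nu=1$. We also obtain $\theta=1$ for the tangent kernel of a ReLU network with biases, at every depth.

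## 1 Introduction

A classifier that answers public queries can reveal which records were used to train it [2]. A data owner who is worried about one record has a simple check available: retrain without the record and compare the two predictions on its features. An adversary, however, can submit other queries, and such indirect attacks work in practice [4, 5]. The check is useful only if it also controls the queries that the owner did not try.

Long, Bindschaedler and Gunter [1] formalized this problem. The change at the record's own features is its PDTP, and the largest change over all queries is its DTP. Their main theorem says that if the algorithm is $\delta$-training stable, then PDTP at most $\epsilon$ implies DTP at most $\max(\epsilon,\ln\delta)$. The assumption is itself a condition on all queries, and the conclusion stops improving once $\epsilon<\ln\delta$.

For regularized kernel classifiers, the stability argument of Bousquet and Elisseeff [3] gives the bound $2\sqrt{\epsilon/\lambda}$. This is the strongest published bound we know of that covers arbitrary training sets and multiclass convex losses. It loses a square root, and it degrades as the regularization weakens. We show that the smoothness of the kernel determines how much of this loss is necessary.

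***Contributions.*** For a fixed number of classes and $\epsilon\le\min(1,1/\lambda)$, we find the worst-case DTP of a record whose PDTP is at most $\epsilon$.

| Matérn smoothness | Order of worst-case DTP |
|---|---|
| $0<\nu\le1/2$, including the Laplace kernel | $\epsilon$ |
| $1/2<\nu<1$ | $\epsilon^{1/(2\nu)}\lambda^{1/(2\nu)-1}$ |
| $\nu=1$ | $\sqrt{\epsilon/\lambda}$, up to a factor $\sqrt{\ln(e/(\lambda\epsilon))}$ |
| $\nu>1$ | $\sqrt{\epsilon/\lambda}$ |

The upper bounds (Theorem 6) improve the classical exponent for every $\nu<1$. They make no assumption on the positions or labels of the records, and their constants do not depend on the sample size or the dimension. The lower bounds (Theorem 2) hold for both logistic regression and support vector machines. The middle range is the main case: there an indirect query can exceed the direct one by an unbounded factor, and yet the square-root bound is not tight.

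We also prove that DTP and PDTP agree up to a constant factor for multiclass ReLU tangent kernel classifiers of any fixed depth.

## 2 Problem Statement

A data owner trains a classifier on a finite multiset $T$ of records with features in $X\subseteq\mathbb R^m$ and labels in $\{1,\dots,k\}$, where $k\ge2$. The target record is $t=(x_0,y_0)\in T$. We ask: *how large can the influence of $t$ on any query be, given its influence on the query $x_0$?*

***Classifiers.*** Let $K$ be a positive semidefinite kernel on $X$ with $K(x,x)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. For $\lambda>0$, the algorithm $\mathcal A$ computes

$$
f_T=\arg\min_{f\in\mathcal H^k}\ \sum_{(x,y)\in T}\ell(f(x),y)+\frac\lambda2\|f\|^2
$$

and returns $p_{\mathcal A(T)}(\cdot\mid x)=\operatorname{softmax}(f_T(x))$. There is no separate intercept.

We assume that $\ell(\cdot,y):\mathbb R^k\to\mathbb R$ is convex, and that each of its subgradients has coordinate sum zero and $\ell_1$-norm at most $2$. This covers

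- *logistic regression*, with $\ell(v,y)=\ln\sum_je^{v_j}-v_y$;
- the *support vector machine* (SVM), with $\ell(v,y)=\max(0,\,1+\max_{j\ne y}v_j-v_y)$.

***Matérn Kernels.*** The Matérn kernel of smoothness $\nu>0$ on $X=\mathbb R^m$ is $K(x,x')=\psi(|x-x'|^2)$, where

$$
\psi(\xi)=\int_0^\infty e^{-s\xi}\mu(s)\,ds=\frac{2\,\xi^{\nu/2}\,\mathsf K_\nu(2\sqrt\xi)}{\Gamma(\nu)},
\qquad \mu(s)=\frac{s^{-1-\nu}e^{-1/s}}{\Gamma(\nu)}. \tag{1}
$$

Here $\mathsf K_\nu$ is the modified Bessel function and $\mu$ is a probability density. Other length scales are obtained by rescaling the features. Throughout,

$$
\theta=\theta(\nu)=\min\Big\{1,\ \max\Big\{\frac1{2\nu},\frac12\Big\}\Big\}.
$$

***ReLU Tangent Kernels.*** Let $X$ be the unit sphere and $v=\langle x,x'\rangle$. Put $h_0(v)=1-\arccos(v)/\pi$ and $h_1(v)=vh_0(v)+\sqrt{1-v^2}/\pi$. For a bias variance $b>0$, define $\Sigma_0=\Theta_0=v+b$ and

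$$
\sigma_l=\Sigma_l/\Sigma_l(1),\qquad \Sigma_{l+1}=\Sigma_l(1)\,h_1(\sigma_l)+b,\qquad \Theta_{l+1}=\Sigma_{l+1}+\Theta_l\,h_0(\sigma_l).
$$

Then $K=\Theta_L/\Theta_L(1)$ is the normalized tangent kernel of an infinitely wide ReLU network with $L\ge1$ hidden layers [11].

***Notations.*** We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}v=\max_jv_j-\min_jv_j$. An *array* is a finitely supported family $c=(c_x)_{x\in X}$ of numbers or vectors. Functions multiply arrays entrywise. For a symmetric kernel $M$, let

$$M(c,d)=\sum_{x,x'}M(x,x')\langle c_x,d_{x'}\rangle .$$

We write $M\succeq M'$ if $M-M'$ is positive semidefinite. Finally,

$$
\kappa(x)=K(x,x_0),\qquad G(x,x')=K(x,x')-\kappa(x)\kappa(x').
$$

We call $G$ the *conditional kernel* of $K$ at $x_0$. It is positive semidefinite and $G(x_0,\cdot)=0$.

## 3 Background on Differential Training Privacy

Let $\Lambda(x)\in\mathbb R^k$ have entries $\ln p_{\mathcal A(T)}(y\mid x)-\ln p_{\mathcal A(T\setminus\{t\})}(y\mid x)$. The two metrics of [1] are

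$$
\mathrm{DTP}_{\mathcal A,T}(t)=\sup_{x\in X}\|\Lambda(x)\|_\infty,\qquad
\mathrm{PDTP}_{\mathcal A,T}(t)=\|\Lambda(x_0)\|_\infty .
$$

The algorithm is *$\delta$-training stable* on $T$ if $\|\Lambda(x)\|_\infty\le\max(\ln\delta,|\Lambda_{y_0}(x_0)|)$ for all targets and all queries. The theorem of [1] then gives $\mathrm{DTP}\le\max(\mathrm{PDTP},\ln\delta)$.

We work with the change in scores. Convexity imposes the following sign condition on it.

**Definition (Influence Profile).** A function $u=\sum_xK(\cdot,x)a_x$, where $a$ is an $\mathbb R^k$-valued array, is an *influence profile at $x_0$* if $\langle a_x,u(x)\rangle\le0$ for every $x\ne x_0$.

**Lemma 1.** *Suppose $\mathrm{PDTP}_{\mathcal A,T}(t)\le\epsilon$. Then $u=f_T-f_{T\setminus\{t\}}$ is an influence profile at $x_0$, and*

$$
|u(x_0)|\le\sqrt k\,\epsilon,\qquad \|u\|^2\le 2\epsilon/\lambda,
$$

$$
\tfrac12\operatorname{osc}u(x)\le\|\Lambda(x)\|_\infty\le\operatorname{osc}u(x)\le\sqrt2\,|u(x)|\quad\text{for all }x.
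$$

*Proof.* See Appendix A.1. ∎

The norm estimate is the argument of Bousquet and Elisseeff [3]. Since $|u(x)|\le\|u\|$, it gives the baseline $\mathrm{DTP}\le2\sqrt{\epsilon/\lambda}$.

## 4 Bounding the Influence on Indirect Queries

### 4.1 Risk

Suppose many records fix the prediction at a point at distance $h$ from the target. For $1/2<\nu<1$, the target can then move its own score by only about $h^{2\nu}/\lambda$. It can still tilt the score function, and this moves distant scores by about $h/\lambda$. The next theorem makes the example precise.

**Theorem 2.** *Let $\mathcal A$ be logistic regression or the SVM, with a Matérn kernel of smoothness $\nu$. There is $c_\nu>0$ with the following property. For all $m\ge1$, $k\ge2$, $\lambda>0$ and $0<\epsilon\le\min(1,1/\lambda)$, there are $T$ and $t\in T$ such that $\mathrm{PDTP}_{\mathcal A,T}(t)\le\epsilon$ and*

$$
\mathrm{DTP}_{\mathcal A,T}(t)\ge
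\begin{cases}
c_\nu\,\epsilon^\theta\lambda^{\theta-1}, & \nu\ne1,\\[2pt]
c_1\sqrt{\dfrac{\epsilon}{\lambda\ln(e/(\lambda\epsilon))}}, & \nu=1.
\end{cases}
$$

*Proof.* See Appendix A.2. ∎

For $\nu>1/2$ and fixed $\epsilon$, this lower bound diverges as $\lambda\to0$. So no single $\delta$ makes these algorithms training stable for all $T$ and $\lambda$.

### 4.2 Weighted Positivity

The baseline adds up the inequalities $\langle a_x,u(x)\rangle\le0$ with equal weights. We use weights that vanish at the target and depend on the query. The following lemma reduces the task to an inequality about the kernel alone.

**Lemma 3.** *Let $r:X\to[0,\infty)$ vanish exactly at $x_0$. Let $A,B>0$, $D\ge1$ and $0<\eta\le1/(2D)$, and let $N\ge0$ be an integer. Suppose that $G(z,z)\le Ar(z)$ for all $z$, and that every real array $c$ supported outside $x_0$ satisfies*

$$
\Big|\sum_xc_x\,\kappa(x)\,r(x)\Big(\frac{r(x)}{r(x)+\eta}\Big)^N\Big|^2
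\le2B^2\big(G(rc,c)+D\,G(rc,rc)\big). \tag{W}
$$

*Then every influence profile at $x_0$ satisfies*

$$
\sup_z|u(z)|\le|u(x_0)|+\sqrt{8(A+D)}\,\Big(B|u(x_0)|+\sqrt{N\eta}\,\|u\|\Big).
$$

*Proof.* See Appendix A.3. ∎

### 4.3 Influence Profiles of Classifiers

***Matérn Classifiers.*** For $\nu\le1/2$, we verify (W) with $r=1-\kappa$ and $N=0$. For $1/2<\nu<1$, we take $r(x)=|x-x_0|^{2-2\nu}$ and use $\eta$ to balance the two terms of Lemma 3.

**Proposition 4.** *For the Matérn kernel of smoothness $\nu$, every influence profile at $x_0$ satisfies*

$$
\sup_z|u(z)|\le C_\nu\,|u(x_0)|^{2\theta-1}\,\|u\|^{2-2\theta},
$$

*where $C_\nu$ depends only on $\nu$. For $\nu\le1/2$ one can take $C_\nu=6$.*

*Proof.* See Appendix A.4. ∎

***Neural Networks.*** A ReLU tangent kernel differs from a suitable Laplace kernel by a smoother term, which we absorb by increasing $D$.

**Proposition 5.** *For the ReLU tangent kernel, every influence profile at $x_0$ satisfies $\sup_z|u(z)|\le C_{L,b}\,|u(x_0)|$, where $C_{L,b}$ depends only on $L$ and $b$.*

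*Proof.* See Appendix A.5. ∎

### 4.4 The Upper Bound on DTP

**Theorem 6 (Main Theorem).** *Let $\mathcal A$ be a classification algorithm as in Section 2, with any $m$, $k$ and $\lambda$. Let $T$ be any training set, and suppose $\mathrm{PDTP}_{\mathcal A,T}(t)\le\epsilon$.*

*(a) For the Matérn kernel of smoothness $\nu$,*

$$
\mathrm{DTP}_{\mathcal A,T}(t)\le 2C_\nu\,k^{\theta-1/2}\,\epsilon^{\theta}\lambda^{\theta-1}.
$$

*(b) For the ReLU tangent kernel,*

$$
\mathrm{DTP}_{\mathcal A,T}(t)\le C_{L,b}\sqrt{2k}\;\epsilon .
$$

*Proof.* See Appendix A.6. ∎

## 5 Related Work

Shokri et al. [2] introduced membership attacks based on shadow models. The metrics and the question studied here come from Long, Bindschaedler and Gunter [1]. Later work demonstrated attacks through indirect queries [4] and optimized queries [5]. Ye et al. [6] study leave-one-out distinguishability for Gaussian process models. They prove that the removed point is a stationary query under regularity conditions, and they examine global optimality experimentally. Influence functions [7] and the recent leverage-based scores of Dorseuil, Atif and Cappé [8] estimate the effect of a record without retraining. Theorem 6 concerns exact retraining and holds at all queries simultaneously.

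In approximation theory, the Lagrange functions of kernel interpolation are special cases of influence profiles. Hangelbroek, Narcowich and Ward [9] bound them for Sobolev kernels on manifolds when the points are quasi-uniform. We allow arbitrary points.

The closest analytic work is that of Mayboroda and Maz'ya [10]. They use weighted integral inequalities to obtain sharp estimates for polyharmonic Green functions in arbitrary domains. Their case of order $(m+1)/2$ in odd dimension $m$ is the scale-invariant counterpart of $\nu=1/2$. The idea of using a weight to avoid geometric assumptions comes from their work. Our setting requires fractional orders, vector-valued functions and constants independent of the dimension.

The use of Gaussian mixtures to study radial kernels in all dimensions at once goes back to Schoenberg [15]. Our comparison of tangent and Laplace kernels follows Chen and Xu [12], who used singularity analysis [13] to show that the two have the same function space on the sphere. We need one more term of that expansion.

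## 6 Discussion

***Comparison with Training Stability.*** The theorem of [1] applies to any algorithm once training stability has been verified. Theorem 6 is restricted to kernel classifiers, but needs no such verification, and its bound tends to zero with $\epsilon$. Together with Theorem 2, it shows that within the Matérn family PDTP controls DTP uniformly in $\lambda$ exactly when $\nu\le1/2$. For $\nu\ge1$, our upper bound is the classical one, and our contribution is the lower bound.

***Scope.*** DTP measures changes in predictions. Small DTP does not imply differential privacy, and it does not by itself bound the accuracy of an attack. Part (b) of Theorem 6 concerns the tangent kernel classifier and makes no claim about networks of finite width.

## 7 Open Questions

***The Borderline Case.*** At $\nu=1$, our bounds differ by a factor of order $\sqrt{\ln(e/(\lambda\epsilon))}$. We have not closed this gap.

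***Many Classes.*** The factor $k^{\theta-1/2}$ comes from comparing the Euclidean and maximum norms at the target. We do not know whether it is needed for logistic regression.

## 8 Conclusions

For Matérn classifiers, one leave-one-out measurement at a record bounds its influence on every query, for every training set. The optimal exponent equals $1$ up to smoothness $1/2$, equals $1/(2\nu)$ between $1/2$ and $1$, and equals $1/2$ thereafter. ReLU tangent kernels with biases have exponent $1$ at every depth.

## Appendix A Proofs

We use freely that sums, products and nonnegative mixtures of positive semidefinite kernels are positive semidefinite. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\nu$, or in A.5 only on $L$ and $b$.

### A.1 Proof of Lemma 1

The optimality conditions give

$$
\lambda f_T=-\sum_{i\in T}K(\cdot,x_i)g_i,\qquad
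\lambda f_{T\setminus\{t\}}=-\sum_{i\ne t}K(\cdot,x_i)g_i',
$$

where $g_i$ and $g_i'$ are subgradients of the $i$-th loss at the respective fitted scores. Subgradients are monotone, so $\langle g_i-g_i',u(x_i)\rangle\ge0$ for $i\ne t$. Grouping records with equal features shows that $u$ is an influence profile at $x_0$. Subtracting the two equations and taking the inner product with $u$ gives

$$\lambda\|u\|^2\le-\langle g_t,u(x_0)\rangle .$$

By the softmax formula,

$$
\Lambda_y(x)=u_y(x)-\ln\sum_jp_{\mathcal A(T\setminus\{t\})}(j\mid x)\,e^{u_j(x)} .
$$

The subtracted number does not depend on $y$, and it lies between $\min_ju_j(x)$ and $\max_ju_j(x)$. This proves the last display of the lemma.

All subgradients have coordinate sum zero, and hence so does $u(x_0)$. Thus $u(x_0)$ is the orthogonal projection of $\Lambda(x_0)$ onto the zero-sum subspace, and $|u(x_0)|\le\sqrt k\,\epsilon$. Finally, $|\langle g_t,u(x_0)\rangle|=|\langle g_t,\Lambda(x_0)\rangle|\le2\epsilon$. ∎

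### A.2 Proof of Theorem 2

We first choose a multiset $Y_*$ of labels such that $\mathcal L(v)=\sum_{y\in Y_*}\ell(v,y)$ has a unique minimizer $v^*$ on the zero-sum subspace.

- For logistic regression, take each label once. Then $v^*=0$.
- For the SVM with $k\ge3$, take each label once. With the coordinates sorted in decreasing order, $\mathcal L(v)\ge k+\sum_{j\ge3}(v_{(1)}-v_{(j)})$. Since $\mathcal L(0)=k$, we get $v^*=0$.
- For the SVM with $k=2$, take the labels $1,1,2$. Then $v^*=(1/2,-1/2)$.

All points will lie on one line, which we identify with $\mathbb R$. Let $G_*(z,x)=K(z,x)-K(z,0)K(x,0)$. Choose $0<h\le h_*$ with $G_*(h,h)=\lambda\epsilon/8$ and $G_*(h_*,h_*)=1/8$. Let $T$ consist of $n$ copies of $Y_*$ at the origin, together with $t=(h,2)$. We let $n\to\infty$.

Comparing either fitted function $f$ with $v^*K(\cdot,0)$ shows that $n(\mathcal L(f(0))-\mathcal L(v^*))$ is bounded. By convexity and uniqueness of the minimizer, $f(0)\to v^*$ for both fits. The optimality conditions give

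$$
f_T=f_T(0)K(\cdot,0)-G_*(\cdot,h)\,g_t/\lambda,\qquad
f_{T\setminus\{t\}}=f_{T\setminus\{t\}}(0)K(\cdot,0).
$$

Hence $u=-G_*(\cdot,h)g_t/\lambda+o(1)$ uniformly. As $\operatorname{osc}g_t\le2$, Lemma 1 gives $\mathrm{PDTP}\le\epsilon/4+o(1)$.

Since $\|g_t\|_\infty\le1$ and $\epsilon\le1$, we have $\|f_T(h)-v^*K(h,0)\|_\infty\le1/4$ for large $n$. For the SVM, the hinge at $t$ is therefore strictly positive, and the second coordinate of $g_t$ is $-1$. For logistic regression, that coordinate is at most $-1/(1+e^{1/2})<-1/3$. In both cases $\operatorname{osc}g_t\ge1/3$, so for every $z$,

$$
\mathrm{DTP}\ge\frac{G_*(z,h)}{6\lambda}-o(1).
$$

For $\nu\le1/2$, take $z=h$ to get $\epsilon/48-o(1)$.

For $\nu>1/2$, take $z=2h_*$. The function $K(\cdot,0)$ has a continuous negative derivative on $[h_*,2h_*]$, so

$$G_*(z,h)\ge K(z,h)-K(z,0)\ge h/C .$$

By (1),

$$
\frac{\lambda\epsilon}8=1-\psi(h^2)^2\le2\int_0^\infty\min(1,sh^2)\mu(s)\,ds\le
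\begin{cases}Ch^{2\nu},&\nu<1,\\ Ch^2\ln(eh_*/h),&\nu=1,\\ Ch^2,&\nu>1.\end{cases}
$$

Thus $h\ge(\lambda\epsilon)^\theta/C$ for $\nu\ne1$, and $h\ge C^{-1}\sqrt{\lambda\epsilon/\ln(e/(\lambda\epsilon))}$ for $\nu=1$. Taking $n$ large finishes the proof. ∎

### A.3 Proof of Lemma 3

Define

$$
\rho=\frac r{1+Dr},\qquad \tilde\eta=\frac\eta{1-D\eta}\le2\eta,\qquad
\omega=\frac\rho{\rho+\tilde\eta}=(1-D\eta)\frac r{r+\eta},
$$

and let $P(x,x')=(\rho(x)+\rho(x'))\,G(x,x')$. Applying (W) to the array $c/(1+Dr)$ gives

$$
\Big|\sum_xc_x\,(\kappa\rho\,\omega^N)(x)\Big|^2\le2B^2G(\rho c,c)=B^2P(c,c). \tag{2}
$$

An entry at $x_0$ contributes to neither side. Summing over coordinates extends (2) to vector arrays. In particular $P\succeq0$.

For $\tau>0$, it follows that

$$
G\big((\rho+\tau)c,(\rho+\tau)c\big)\ge G(\rho c,\rho c)+\tau^2G(c,c).
$$

So multiplication by $\rho/(\rho+\tau)$ and multiplication by $\tau/(\rho+\tau)$ are both contractions for the seminorm $G(c,c)^{1/2}$.

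Let $u$ be an influence profile with array $a$. Then

$$
u(z)=\kappa(z)u(x_0)+\sum_xG(z,x)a_x,\qquad G(a,a)\le\|u\|^2. \tag{3}
$$

Fix $z\ne x_0$, and put $R=\rho(z)$, $c=a/(\rho+R)$ and $V=P(c,c)^{1/2}$. The weight $\rho\,\omega^N/(\rho+R)$ is nonnegative and vanishes at $x_0$. Also $\rho\,\omega^N=\rho-\tilde\eta\sum_{j=1}^N\omega^j$. Summing the sign conditions with this weight and using (3), we get

$$
0\ge\Big\langle\sum_xc_x(\kappa\rho\,\omega^N)(x),\,u(x_0)\Big\rangle+G(\rho c,a)-\tilde\eta\sum_{j=1}^NG(\omega^jc,a).
$$

The first term is at least $-BV|u(x_0)|$ by (2). The second equals $G(\rho c,\rho c)+RV^2/2$. The contraction property gives $|G(\omega^jc,a)|\le\|u\|^2/R$. Therefore

$$(RV)^2\le2B|u(x_0)|\,RV+4N\eta\|u\|^2,$$

and so $RV\le2B|u(x_0)|+2\sqrt{N\eta}\,\|u\|$.

By the choice of $R$, we have $\sum_xG(z,x)a_x=\sum_xP(z,x)c_x$. By Cauchy–Schwarz for $P$, the norm of this vector is at most

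$$
\sqrt{P(z,z)}\,V=\sqrt{2G(z,z)/\rho(z)}\;RV\le\sqrt{2(A+D)}\;RV .
$$

The last step uses $1/\rho=1/r+D$ and $G(z,z)\le1$. Since $|\kappa|\le1$, the lemma follows from (3). ∎

### A.4 Proof of Proposition 4

For $\nu\ge1$, the claim is $|u(z)|\le\|u\|$, which is the reproducing inequality.

#### The case $\nu\le1/2$

Here $K$ is a probability mixture of the kernels $e^{-\tau|x-x'|}$ with $\tau>0$. For $\nu=1/2$, it equals $e^{-2|x-x'|}$. For $\nu<1/2$, the function $h^\nu\mathsf K_\nu(h)$ is a positive multiple of $\int_1^\infty e^{-h\tau}(\tau^2-1)^{-\nu-1/2}d\tau$ [14, (10.32.8)].

Consequently $Q=2K-K^2$, with the square taken pointwise, is a mixture of the kernels

$$e^{-\tau|x-x'|}+e^{-\tau'|x-x'|}-e^{-(\tau+\tau')|x-x'|}.$$

Up to a positive factor depending on $m$, the Fourier transform of $e^{-\tau|x|}$ is $\tau(\tau^2+|\zeta|^2)^{-(m+1)/2}$. This is $\tau$ times a decreasing function of $\tau$, so it is subadditive in $\tau$. Hence $Q\succeq0$.

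Let $Q^\circ\succeq0$ be the conditional kernel of $Q$ at $x_0$, and put $r=1-\kappa$. Let primes denote evaluation at the second argument. We have

$$
Q+G^2=2K(r+r'-rr')+\kappa\kappa'(1-r)(1-r'),\qquad Q-Q^\circ=\kappa\kappa'(1+r)(1+r').
$$

Subtracting gives

$$
(r+r')G=\tfrac12\big(Q^\circ+G^2\big)+rr'K\ \succeq\ \tfrac12Q^\circ+(r\kappa)(r'\kappa'). \tag{4}
$$

Thus (W) holds with $N=0$ and $B=D=1$. Also $G(z,z)=1-\kappa(z)^2\le2r(z)$. Lemma 3 gives the constant $1+\sqrt{24}<6$.

#### The case $1/2<\nu<1$

Translate so that $x_0=0$. Put $\beta=1-\nu\in(0,1/2)$ and $r(x)=|x|^{2\beta}$. By (1),

$$G(z,z)\le C\min(1,|z|^{2\nu})\le Cr(z).$$

Fix $N=\lceil1/\beta\rceil$. We will prove (W) for all $0<\eta\le1$, with $D$ depending only on $\nu$ and with $B=C\eta^{1-1/(2\beta)}$.

*Step 1: Reduction to one variable.* For $x,x'\ne0$, write $\xi=|x|^2$ and $\xi'=|x'|^2$. Expanding $e^{2s\langle x,x'\rangle}$ in (1) gives

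$$
G(x,x')=\big[\psi(\xi+\xi')-\psi(\xi)\psi(\xi')\big]+\sum_{n\ge1}\frac{2^n\langle x,x'\rangle^n}{n!}\,\psi_n(\xi+\xi'),
$$

where $\psi_n(\xi)=\int_0^\infty e^{-s\xi}s^n\mu(s)\,ds$. The series converges absolutely because $2|\langle x,x'\rangle|\le\xi+\xi'$. Each of its terms is positive semidefinite.

We claim that each term with $n\ge1$ remains positive semidefinite after multiplication by $\xi^\beta+\xi'^\beta$. The substitution $s=1/(\xi\tau)$ gives

$$
\xi^\beta\psi_n(\xi)=\frac{\xi^{1-n}}{\Gamma(\nu)}\int_0^\infty e^{-\xi\tau-1/\tau}\,\tau^{\nu-n-1}\,d\tau .
$$

This is a product of Laplace transforms of positive measures, so $(\xi+\xi')^\beta\psi_n(\xi+\xi')\succeq0$. Moreover,

$$
\xi^\beta+\xi'^\beta-(\xi+\xi')^\beta=\frac\beta{\Gamma(1-\beta)}\int_0^\infty(1-e^{-s\xi})(1-e^{-s\xi'})\,s^{-1-\beta}\,ds\ \succeq0 .
$$

Multiplying this kernel by $\psi_n(\xi+\xi')$ and adding the previous one proves the claim.

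For a real array $c$ supported outside $0$, define

$$
F(s)=\sum_xc_xe^{-s|x|^2},\qquad \Phi(s)=\sum_xc_xr(x)e^{-s|x|^2},\qquad g=\Phi-\int_0^\infty\Phi\mu .
$$

Dropping the terms with $n\ge1$, we obtain

$$
G(rc,c)\ge\int_0^\infty gF\mu,\qquad G(rc,rc)\ge U^2:=\int_0^\infty g^2\mu . \tag{5}
$$

*Step 2: A scale-invariant inequality.* Define

$$
Ih(s)=\frac1{\Gamma(\beta)}\int_s^\infty(\tau-s)^{\beta-1}h(\tau)\,d\tau,\qquad
Jh(s)=s^\beta\int_0^\infty j(\tau)h(s\tau)\,d\tau,
$$

where $j(\tau)=\big((\tau-1)^{\beta-1}1_{\tau>1}-\tau^{\beta-1}\big)/\Gamma(\beta)$. The operator $J$ is defined on all bounded functions. If $h$ also decays exponentially, then $Jh=Ih-Ih(0)$.

For $0<\operatorname{Re}\zeta<1$, the following integral converges absolutely:

$$
M(\zeta):=\int_0^\infty j(\tau)\tau^{\zeta-\beta}\,d\tau=\frac{\Gamma(-\zeta)}{\Gamma(\beta-\zeta)}. \tag{6}
$$

To check its value, multiply by $\Gamma(\beta)$. The integral over $(0,1)$ is then $-1/\zeta$. The integral over $(1,\infty)$ is analytic for $\operatorname{Re}\zeta<1$, and for $\operatorname{Re}\zeta<0$ the beta integral evaluates it as $\Gamma(\beta)\Gamma(-\zeta)/\Gamma(\beta-\zeta)+1/\zeta$. Analytic continuation gives (6). Taking $\zeta=\beta$ shows that $J$ annihilates constants.

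Write $\|h\|_\gamma^2=\int_0^\infty h(s)^2s^{-2\gamma-1}ds$. For $0<\gamma<1$, the map $s^{\beta-\gamma}h\mapsto s^{-\gamma}Jh$ is a convolution in the variable $\ln s$. Its kernel is integrable and its Fourier multiplier is $M(\gamma+iy)$. Hence

$$
\|Jh\|_\gamma\le C_\gamma\|h\|_{\gamma-\beta}. \tag{7}
$$

We next show that, whenever $\|h\|_{1/2-\beta}<\infty$,

$$
\int_0^\infty h\,(Jh)\,s^{-1-\nu}\,ds\ \ge\ C^{-1}\|Jh\|_{1/2}^2 . \tag{8}
$$

The left side is the inner product of $s^{\beta-1/2}h$ and $s^{-1/2}Jh$ in $L^2(ds/s)$. By Plancherel's theorem, it suffices to show that $\operatorname{Re}(1/M)$ has a positive lower bound on the line $\operatorname{Re}\zeta=1/2$. By conjugation, we need only consider

$$
\frac1{M(\frac12-iy)}=\frac{\frac12-iy}{\frac12-\beta-iy}\cdot\frac{\Gamma(\frac12+\beta+iy)}{\Gamma(\frac12+iy)},\qquad y\ge0 .
$$

Put $\alpha(q)=\arctan(y/q)$, which is nonincreasing in $q>0$. By Euler's product for $\Gamma$, this nonzero number has argument

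$$
\alpha(\tfrac12-\beta)-\alpha(\tfrac12)+\sum_{n\ge0}\big[\alpha(n+\tfrac12)-\alpha(n+\tfrac12+\beta)\big].
$$

The sum is nonnegative. Replacing $\beta$ by $1$ in it and telescoping shows that it is at most $\alpha(1/2)$. So the argument lies in $[0,\alpha(\frac12-\beta)]\subset[0,\pi/2)$, and the real part is positive. As $y\to\infty$, Stirling's formula gives $1/M(\frac12-iy)\sim(iy)^\beta$, so the real part tends to infinity. Continuity now gives the lower bound and proves (8).

*Step 3: Passing to the Matérn density.* We have $I\Phi=F$, and therefore $Jg=F-F(0)$. Split the bounded function $g$ as $g_0+g_1+g_2$, where

$$
g_0=e^{-1/s}g,\qquad g_1=(1-e^{-1/s})\,g\,1_{s\le1},\qquad g_2=(1-e^{-1/s})\,g\,1_{s>1}.
$$

Then

$$
F=\text{constant}+Jg_0+E,\qquad E=Ig_1+Jg_2 . \tag{9}
$$

The function $Ig_1$ vanishes for $s>1$. For $s\le\tau\le1$ we have $\mu(s)\le C\mu(\tau)$, so $\sqrt\mu\,|Ig_1|\le C\,I(\sqrt\mu\,|g_1|)$. Young's inequality on $(0,1)$ gives $\int(Ig_1)^2\mu\le CU^2$.

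For the other part, use $|g_2|\le|g|/s$ and (7) with $\gamma=\nu/2$:

$$
\int_0^\infty(Jg_2)^2\mu\le C\|Jg_2\|_{\nu/2}^2\le C\int_1^\infty g^2s^{2\beta-2}s^{-1-\nu}\,ds\le CU^2 .
$$

Thus $\int E^2\mu\le CU^2$.

Since $\beta<1/2$, the norm $\|g_0\|_{1/2-\beta}$ is finite. Put $V=\|Jg_0\|_{1/2}$. We have $\int g\mu=0$ and $g\mu=g_0s^{-1-\nu}/\Gamma(\nu)$. So (8) and (9) give

$$\int_0^\infty gF\mu\ge C^{-1}V^2-CU^2 .$$

By (5), a sufficiently large $D$, depending only on $\nu$, satisfies

$$
G(rc,c)+D\,G(rc,rc)\ge C^{-1}(U^2+V^2). \tag{10}
$$

*Step 4: The left side of (W).* The sum in (W) is $S=\sum_xc_x\chi(|x|^2)$, where

$$
\chi(\xi)=\psi(\xi)\,\xi^\beta\Big(\frac{\xi^\beta}{\xi^\beta+\eta}\Big)^N .
$$

For $|\arg\xi|<\pi$ we have $\operatorname{Re}\xi^\beta>0$. So $\chi$ is analytic there, and $|\xi^\beta+\eta|\ge\max(|\xi|^\beta,\eta)$. In the right half-plane, $w^\nu\mathsf K_\nu(w)$ is bounded near zero and $\mathsf K_\nu(w)\sim\sqrt{\pi/(2w)}\,e^{-w}$ at infinity [14]. Hence, for $|\arg\xi|\le3\pi/4$,

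$$
|\chi(\xi)|\le C|\xi|^\beta\min(1,|\xi|^\beta/\eta)^N\,e^{-1.9\operatorname{Re}\sqrt\xi}. \tag{11}
$$

This decay justifies Laplace inversion. For $\xi>0$ we have $\chi(\xi)=\int_0^\infty e^{-s\xi}\varphi(s)\,ds$, where

$$
\varphi(s)=\frac1{2\pi i}\int_{\operatorname{Re}\xi=\gamma}e^{s\xi}\chi(\xi)\,d\xi\qquad\text{for any }\gamma>0 .
$$

Moving the contour to the rays $\arg\xi=\pm3\pi/4$ and using (11) gives

$$|\varphi(s)|\le Cs^{-1-\beta}\min\big(1,(\eta s^\beta)^{-N}\big).$$

Since $2\beta<1<2\beta(N+1)$, rescaling $s$ by $\eta^{-1/\beta}$ yields

$$\int_0^\infty\varphi^2s^2\,ds\le C\eta^{2-1/\beta}.$$

For $s\le1$, take instead $\gamma=s^{-2}$. On that line $\operatorname{Re}\sqrt\xi\ge1/s$, and the integral of $|\xi|^\beta e^{-0.1\operatorname{Re}\sqrt\xi}$ along it is bounded uniformly in $s$. Thus $|\varphi(s)|\le Ce^{1/s-1.8/s}$, and so $\int_0^1\varphi^2/\mu\le C$. For $s\ge1$ we have $1/\mu(s)\le Cs^2$. As $\eta^{2-1/\beta}\ge1$, we conclude that

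$$\int_0^\infty\varphi^2/\mu\le C\eta^{2-1/\beta}.$$

The pointwise bounds also show that $\varphi$ is integrable, so $\int\varphi=\chi(0+)=0$. By (9) and Cauchy–Schwarz,

$$
|S|=\Big|\int_0^\infty F\varphi\Big|=\Big|\int_0^\infty(Jg_0+E)\varphi\Big|\le C\eta^{1-1/(2\beta)}(V+U).
$$

Together with (10), this proves (W).

*Step 5: Choosing $\eta$.* For every $0<\eta\le1/(2D)$, Lemma 3 now gives

$$
\sup_z|u(z)|\le C\Big(\eta^{1-1/(2\beta)}|u(x_0)|+\eta^{1/2}\|u\|\Big).
$$

If $u(x_0)=0$, let $\eta\to0$. Otherwise put $q=|u(x_0)|/\|u\|\in(0,1]$ and $\eta=q^{2\beta/\nu}/(2D)$. Both terms are then at most $Cq^{\beta/\nu}\|u\|$. Since $\beta/\nu=2\theta-1$, the proposition follows. ∎

### A.5 Proof of Proposition 5

*Step 1: Comparison with a Laplace kernel.* Put $w=\sqrt{1-v}$. Call a function of $v$ *regular* if it is analytic on a neighborhood of $\{|v|\le1\}\setminus\{1\}$ and, near $v=1$, is given by a convergent power series in $w$.

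The Taylor coefficients of each of $h_0$ and $h_1$ are nonnegative and sum to one. Both functions are analytic in $w$ near zero, with

$$
h_0(1-w^2)=1-\frac2\pi\arcsin\frac w{\sqrt2},\qquad h_1(1-w^2)=1-w^2+O(w^3).
$$

Because $b>0$, we have $|\sigma_0|<1$ on $\{|v|\le1\}\setminus\{1\}$. By induction, each $\sigma_l$ is regular, has nonnegative Taylor coefficients, has modulus less than one on that set, and satisfies $1-\sigma_l=w^2q_l(w)$ with $q_l$ analytic and $q_l(0)>0$. In the induction step, one substitutes $w\sqrt{q_l(w)}$ for $w$ in the expansions above.

It follows that $K$ is regular and that $K=1-\gamma w+O(w^2)$ for some $\gamma>0$. All Taylor coefficients of $K$ in $v$ are strictly positive. Indeed, this holds for $h_0(\sigma_0)$, and coefficientwise $\Theta_1\ge b\,h_0(\sigma_0)$ and $\Theta_{l+1}\ge\Theta_l/2$.

Let $K_0=e^{-\gamma w}$ and $Z=K-K_0$, and put

$$Q=2K_0-K_0^2=1-\gamma^2w^2+\gamma^3w^3+O(w^4).$$

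For $\tau>0$, the function $e^{-\tau w}=e^{-\tau}e^{\tau(1-w)}$ has strictly positive Taylor coefficients in $v$. So does $Q$, because it is positive at $v=0$ and $dQ/dv=\gamma\int_\gamma^{2\gamma}e^{-\tau w}d\tau$.

We use the following transfer theorem [13]. Suppose a function is analytic on $\{|v|<1+\tau,\ v\ne1,\ |\arg(v-1)|>\phi\}$ for some $\tau>0$ and $0<\phi<\pi/2$, and is $O(|1-v|^2)$ as $v\to1$ there. Then its $n$-th Taylor coefficient is $O(n^{-3})$.

Apply this to a regular function after subtracting its terms of degree at most three in $w$. The $n$-th coefficients of $w$ and $w^3$ are asymptotic to $-n^{-3/2}/(2\sqrt\pi)$ and $3n^{-5/2}/(4\sqrt\pi)$. Therefore:

- the coefficients of $K$ and $K_0$ have exact order $n^{-3/2}$;
- those of $Q$ have exact order $n^{-5/2}$;
- those of $Z$ are $O(n^{-5/2})$, because its term linear in $w$ vanishes.

Every power of $\langle x,x'\rangle$ is positive semidefinite. So, in every dimension,

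$$
Q\succeq0,\qquad -CQ\preceq Z\preceq CQ,\qquad C^{-1}K_0\preceq K\preceq CK_0 . \tag{12}
$$

*Step 2: Verification of (W).* Let $\kappa_0=K_0(\cdot,x_0)$ and $r=1-\kappa_0$. Let $G_0$ and $Q^\circ$ be the conditional kernels of $K_0$ and $Q$ at $x_0$. A conditional quadratic form is the minimum of the original form over the entry at $x_0$. Hence (12) gives $C^{-1}G_0\preceq G\preceq CG_0$, and in particular $G(z,z)\le Cr(z)$.

For a real array $c$ supported outside $x_0$, put

$$
d=rc,\qquad U^2=G(d,d),\qquad V^2=2G_0(d,c),\qquad S_0=\sum_xd_x\kappa_0(x).
$$

Inequality (4) applies to $K_0$ because $Q\succeq0$. It gives $V^2\ge\frac12Q^\circ(c,c)+S_0^2$.

Let $\mathbf e$ be the unit array at $x_0$. Put $\bar c=c-K_0(c,\mathbf e)\mathbf e$ and $\bar d=d-S_0\mathbf e$. Both are $K_0$-orthogonal to $\mathbf e$. Moreover, $Q(\bar c,\mathbf e)=\sum_xc_x(\kappa_0-\kappa_0^2)(x)=S_0$. Using also $Q\preceq2K_0$, we obtain

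$$
Q(\bar c,\bar c)=Q^\circ(c,c)+S_0^2\le2V^2,\qquad
Q(\bar d,\bar d)\le2G_0(d,d)\le CU^2,\qquad Q(\mathbf e,\mathbf e)=1 .
$$

By (12), the bilinear form $Z$ is bounded with respect to the $Q$-seminorm. Therefore

$$
G(d,c)=G(\bar d,\bar c)=G_0(d,c)+Z(\bar d,\bar c)-Z(\bar d,\mathbf e)Z(\bar c,\mathbf e)\ge\tfrac12V^2-CUV .
$$

For sufficiently large $D$, this gives $G(d,c)+D\,G(d,d)\ge(U^2+V^2)/4$. Finally,

$$
\Big|\sum_xc_x\kappa(x)r(x)\Big|=|S_0+Z(\bar d,\mathbf e)|\le V+CU .
$$

Thus (W) holds with $N=0$, and Lemma 3 completes the proof. ∎

### A.6 Proof of Theorem 6

By Lemma 1, $u=f_T-f_{T\setminus\{t\}}$ is an influence profile at $x_0$, and $\mathrm{DTP}_{\mathcal A,T}(t)\le\sqrt2\sup_z|u(z)|$. For the Matérn kernel, Proposition 4 and the bounds of Lemma 1 give

$$
\mathrm{DTP}_{\mathcal A,T}(t)\le\sqrt2\,C_\nu\,(\sqrt k\,\epsilon)^{2\theta-1}(2\epsilon/\lambda)^{1-\theta}\le2C_\nu\,k^{\theta-1/2}\,\epsilon^\theta\lambda^{\theta-1}.
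$$

For the ReLU tangent kernel, Proposition 5 gives $\mathrm{DTP}_{\mathcal A,T}(t)\le C_{L,b}\sqrt{2k}\,\epsilon$. ∎
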